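\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Limits of the Synergy Effect \\ in Simultaneous Safe Screening of Features and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous safe screening alternates between features and samples, so that each kind of screening shrinks the region used by the other. We determine how much such an exchange can gain. We allow every procedure that keeps a primal and a dual region, of any shape, and shrinks one against the other through a KKT condition. Our test problem has a fixed number of relevant features and samples and $N$ random irrelevant ones of each kind, and we measure a procedure by the largest duality gap at which it removes the irrelevant ones. Relative to the individual sphere tests, the existing alternation gains at most a constant factor, whereas the best alternation gains $\Theta(N/\log N)$. A counting rule gains $\sqrt N$ in polynomial time, and under the planted clique conjecture no polynomial-time alternation gains $N^{1/2+\epsilon}$. When the spheres are replaced by level sets of the objectives, we find the optimal threshold, up to a constant, for every number of rounds. The synergy is then still a power of $N$, but under the same conjecture only a constant factor of it is available in polynomial time.

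\begin{center}{\bf Keywords}\end{center}
Safe screening, Doubly sparse modeling, Duality gap, Lower bounds, Planted clique
\end{abstract}

\section{Introduction}
\label{sec:intro}

The solution of a sparse learning problem depends on few features, on few samples, or on few of both. \emph{Safe screening} removes some of the others before training has finished, with a proof that the solution does not change. It was developed first for features \cite{ghaoui} and then for samples \cite{ogawa}. A typical rule encloses the dual or the primal optimum in a sphere whose radius is determined by the duality gap \cite{fercoq}. Later work has tightened these spheres \cite{dantas} and has bounded the number of solver iterations after which they identify the active set \cite{ndiaye}.

Shibagaki, Karasuyama, Hatano and Takeuchi \cite{shibagaki} observed that the two kinds of screening help each other. A screened feature cuts the primal sphere by a hyperplane. This may screen more samples, which in turn cut the dual sphere. They called this the \emph{synergy effect}. Zhang et al.\ \cite{zhang} used the same exchange with spheres that are available before training, and Tran \cite{tran} formalized the duality between the two reductions. To our knowledge, what has been proved about the size of the synergy is qualitative: an exchange never makes the bounds worse.

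In this paper, we ask how large the synergy can be made. The existing methods pass only a list of fixed coordinates from one side to the other. We allow the whole region to be passed, and call any such procedure an \emph{alternation}. We study a regression problem in which a few signal features and samples are accompanied by $N$ noise features and $N$ noise samples. The noise entries are $\pm a$, where $a\approx N^{-\nu}$ and $0<\nu<1/2$. Table~\ref{tab} gives the order of the largest duality gap at which the noise can be removed. Every entry has a matching upper and lower bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
exchange & starting from spheres & starting from level sets\\ \hline\hline
none & $1/(a^2N)$ & $1/a$\\
alternation of \cite{shibagaki} & $1/(a^2N)$ & \\
best in polynomial time & $1/(a^2\sqrt N)$ & $1/a$\\
best with $t$ rounds & & $(a\log N)^{2^{-t}}/(a^2\log N)$\\
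best with any number of rounds & $1/(a^2\log N)$ & $1/(a^2\log N)$
\end{tabular}
\caption{Screening thresholds; larger is better. The impossibility results in the third row assume the planted clique conjecture, and the one for spheres is tight up to $N^{\epsilon}$ for every $\epsilon>0$. All other entries are tight up to constants.}
\label{tab}
\end{table}

Thus the spheres of \cite{shibagaki} contain enough information to screen at a gap $N/\log N$ times larger than their alternation requires, and no alternation goes further. Polynomial time recovers a factor $\sqrt N$. That factor, however, only compensates for the looseness of the spheres. A better initial region does more with no exchange at all, and the synergy that remains beyond it is computationally hard to obtain.

Our lower bounds rest on one observation. The KKT conditions define best responses in a zero-sum game, and an alternation cannot remove a point that lies on a best-response cycle inside its regions. This is the principle behind rationalizability \cite{bernheim,pearce} and arc consistency \cite{mackworth}. The work consists in finding such cycles, and long finite orbits, at the smallest possible duality gap. The computational barrier at $\sqrt N$ is of the kind known for sparse principal components \cite{berthet} and for certifying restricted isometries \cite{koiran}, and our reduction follows their use of planted cliques.

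These are limits of the alternation mechanism on a stylized family of problems. They do not apply to running the solver further, or to arguments that impose both KKT conditions on the same pair at once. The training problem itself is solvable in polynomial time.

\subsection{Notation and outline}

We write $[u]_+=\max\{u,0\}$. The soft threshold is $\sS(u)=\sign(u)[|u|-1]_+$, and $\sT(u)$ is $\sS(u)$ clipped to $[-1,1]$. Both act on vectors entrywise. The norm of a matrix is its spectral norm, and $\log$ is the natural logarithm. Asymptotic statements refer to $N\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Constants depend only on the parameters $k$ and $\nu$ of \S\ref{sec:model}, and $N$ is always sufficiently large.

In \S\ref{sec:prelim} we define alternations and the test problem. In \S\ref{sec:all} we find the limit of all alternations, and in \S\ref{sec:poly} that of polynomial-time alternations. Conclusions are in \S\ref{sec:concl}, and all proofs are in Appendix~\ref{app}.

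\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem formulation}

We use the elastic net penalized, smoothed $\varepsilon$-insensitive regression of \cite{shibagaki}. We set $\lambda=1/n$ and $\gamma=\varepsilon=1$ and multiply the objectives by $n$. For $X\in\RR^{n\times d}$ with rows $x_i^\top$ and for $y\in\RR^n$, the primal and dual objectives are
\begin{align*}
P(w)&=\|w\|_1+\tfrac12\|w\|_2^2+\sum_i L(y_i-x_i^\top w),\qquad
L(u)=\max_{|v|\le1}\big(uv-|v|-\tfrac12v^2\big),\\
D(\alpha)&=y^\top\alpha-\|\alpha\|_1-\tfrac12\|\alpha\|_2^2-\tfrac12\|\sS(X^\top\alpha)\|_2^2,
\end{align*}
with $D=-\infty$ outside $[-1,1]^n$. The optimum is the unique solution of the KKT conditions
\begin{equation}
\label{eq:kkt}
w^*=\sS(X^\top\alpha^*),\qquad \alpha^*=\sT(y-Xw^*).
\end{equation}

It is convenient to treat the two sides together. A \emph{coordinate} $q$ is a feature or a sample, and $X_q$ is its column or row. A \emph{point} $z$ is a primal vector $w$ or a dual vector $\alpha$. A point gives each coordinate on the other side a \emph{score}, and it has a \emph{response} on the other side:
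\[
s_j(\alpha)=(X^\top\alpha)_j,\quad R(\alpha)=\sS(X^\top\alpha),\qquad
s_i(w)=y_i-x_i^\top w,\quad R(w)=\sT(y-Xw).
\]
Thus $R(z)_q=0$ exactly when $|s_q(z)|\le1$. We write $s_q^*$ for the score at the optimum. The \emph{displacement} $\Delta z$ is $w-w^*$ or $\alpha-\alpha^*$. The \emph{error} $E(z)$ is $P(w)-P(w^*)$ or $D(\alpha^*)-D(\alpha)$.

\subsection{Initial regions}
\label{sec:regions}

A \emph{region} is a set of points, and so it has a primal part and a dual part. We use the level sets and the balls
\[
\cL(G)=\{z \mid E(z)\le G\},\qquad \cB(G)=\{z\mid \|\Delta z\|_2^2\le2G\}.
\]
Strong convexity gives $\cL(G)\subseteq\cB(G)$.

A pair $(\hat w,\hat\alpha)$ is \emph{at level $G$} if both of its errors lie in $[G,2G]$. Its duality gap $\Gamma=P(\hat w)-D(\hat\alpha)$ then lies in $[2G,4G]$. Such a pair provides two natural regions. The first is given by $P(w)\le P(\hat w)$ and $D(\alpha)\ge D(\hat\alpha)$, and it lies between $\cL(G)$ and $\cL(2G)$. The second consists of the \emph{gap spheres} used in \cite{shibagaki}, which have centers $\hat w,\hat\alpha$ and radius $\sqrt{2\Gamma}$. By the triangle inequality and $(\sqrt3-\sqrt2)^2>1/10$, it lies between $\cB(G/10)$ and $\cB(16G)$. Results about $\cL$ and $\cB$ therefore apply to these regions after a change of constants.

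\subsection{Alternations}

An \emph{alternation} is a sequence of regions such that $\Theta_0$ contains $w^*$ and $\alpha^*$ and
\begin{equation}
\label{eq:alt}
\Theta_{t+1}\ \supseteq\ \Theta_t\cap R(\Theta_t)\cap R^{-1}(\Theta_t)\qquad(t\ge0).
\end{equation}
In words, a point may be removed if it is not the response to any remaining point, or if its own response has been removed. The alternation \emph{discards} $q$ at round $t$ if $|s_q(z)|\le1$ for all $z\in\Theta_t$ on the other side. The \emph{ideal alternation} has equality in \eqref{eq:alt}, and it discards the most for a given $\Theta_0$.

The methods of \cite{shibagaki,zhang} are alternations. Indeed, they fix a coordinate only when all responses to the opposite region agree on its value. The term $R^{-1}(\Theta_t)$ also permits inference in the reverse direction. For example, once safe keeping \cite{shibagaki} shows that $w_j\ne0$ throughout the primal region, one may remove all $\alpha$ with $|s_j(\alpha)|\le1$.

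An \emph{orbit} is an infinite sequence of points with $z_{r+1}=R(z_r)$.

\begin{lemm}
\label{lem:orbit}
If an orbit $z_0,z_1,\dots$ lies in $\Theta_0$, then every alternation satisfies $z_r\in\Theta_t$ for all $r\ge t$. In particular, a periodic orbit in $\Theta_0$ is never removed.
\end{lemm}

Since $w^*,\alpha^*,w^*,\dots$ is an orbit, every alternation is safe.

\subsection{A signal-plus-noise problem}
\label{sec:model}

Fix an integer $k\ge1$ and a rational $\nu\in(0,1/2)$. Let $a=1/\lceil N^\nu\rceil$ and $n=d=k+N$. The first $k$ coordinates on each side are \emph{signal}, and the others are \emph{noise}. We write $z_\cN$ for the noise part of a point. The data matrix is
\[
X=\begin{pmatrix}M&U\\V&\Xi\end{pmatrix},
\]
where the entries of $U$, $V$ and $\Xi$ are independent and uniform on $\{\pm a\}$. The block $M$ is any $k\times k$ matrix with least singular value at least $N$.

Choose $\alpha^\circ\in\RR^k$ with $1/4\le|\alpha_i^\circ|\le3/4$ such that all entries of $w^\circ=\sS(M^\top\alpha^\circ)$ have absolute value at least $1$. One example is $k=1$, $M=N$ and $\alpha^\circ=1/2$. Put
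\[
w^*=(w^\circ,0),\qquad \alpha^*=(\alpha^\circ,0),\qquad y=Xw^*+(\alpha^\circ+\sign\alpha^\circ,\,0).
\]
For every choice of the signs in $X$, each noise coordinate has $|s_q^*|\le ka\le1/2$, and so \eqref{eq:kkt} holds. The problem is doubly sparse, and no noise coordinate is close to being active. The points $w=0$ and $\alpha=0$ have errors at least $\frac12\|w^\circ\|_2^2=\Omega(N^2)$. Hence all thresholds in Table~\ref{tab} are far below the gap of a solver started at zero.

\section{Limit of all alternations}
\label{sec:all}

We begin with the existing method. On this problem it stops working at the same order of the gap as the individual tests.

\begin{theo}
\label{th:sphere}
Consider any pair at level $G$. If $G\le1/(512a^2N)$, the gap spheres discard every noise coordinate at round $0$. If $G\ge1/(a^2N)$, the alternation of \cite{shibagaki} discards nothing.
\end{theo}

The next theorem shows how much further an alternation can go. Define
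\[
G_\infty=\frac1{a^2\log N},\qquad G_t=(a\log N)^{2^{-t}}G_\infty\quad(t=0,1,\dots).
\]
The sequence $G_t$ increases from $G_0=1/a$ to $G_\infty$.

\begin{theo}
\label{th:main}
There are constants $c,C>0$ such that, with high probability, the following hold for all $G>0$ and all integers $t\ge0$.
\begin{enumerate}
\item[(i)] If $G\le cG_\infty$, the ideal alternation from any $\Theta_0\subseteq\cB(G)$ discards every noise coordinate by round $\lceil\log N\rceil$.
\item[(ii)] If $G\le cG_t$, the ideal alternation from any $\Theta_0\subseteq\cL(G)$ discards every noise coordinate by round $t$.
\item[(iii)] If $G\ge CG_\infty$, no alternation with $\Theta_0\supseteq\cL(G)$ ever discards a coordinate.
\item[(iv)] If $G\ge CG_t$, no alternation with $\Theta_0\supseteq\cL(G)$ discards a coordinate by round $t$.
\end{enumerate}
\end{theo}

By Theorem~\ref{th:sphere} and parts (i) and (iii), the largest gain obtainable from the gap spheres is $\Theta(N/\log N)$. Starting from level sets, the gain over round $0$ is $\Theta(1/(a\log N))$. Attaining this order takes $\log_2\log N+O(1)$ rounds, and fewer do not suffice.

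The ideal alternation succeeds because it learns that \emph{few} coordinates can be active before it learns \emph{which} ones. Its failure at $G_\infty$ has the following cause. A dual vector with about $G_\infty$ entries equal to $\pm1$ activates a small fraction of the features by chance. Those features are correlated with the samples that activated them, so they flip the signs of these samples and activate no other noise sample. This self-reinforcement is the Onsager term familiar from approximate message passing \cite{donoho}. It closes a periodic orbit, to which Lemma~\ref{lem:orbit} applies.

\section{Limit of polynomial-time alternations}
\label{sec:poly}

\subsection{Two efficient rules}

Both rules below are safe on every data set, and both produce $L_1$ balls. A ball with center $z$ and $L_1$ radius $\rho$ discards $q$ when $|s_q(z)|+\rho\|X_q\|_\infty\le1$. In the statements, $\hat z$ is either member of a feasible pair with gap $\Gamma$, and $\hat z'$ is the other member. The index $q$ and all complements refer to the side of $\hat z'$.

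The first rule makes one exchange between the gap spheres. It passes a bound on the number of active coordinates.

\begin{theo}
\label{th:count}
Let $Q=\{q\mid |s_q(\hat z)|\le3/4,\ \|X_q\|_\infty\le1\}$, let $X_Q$ consist of the corresponding rows or columns, and put $h=|Q^c|+32\Gamma\|X_Q\|^2$. If $\Theta_0$ consists of the gap spheres, then the $L_1$ balls with center $\hat z'$ and radius $\sqrt{2h\Gamma}+\|\hat z'_Q\|_1$ form a valid $\Theta_1$.

In the problem of \S\ref{sec:model}, there is a constant $c>0$ such that, with high probability, these balls discard every noise coordinate for every pair at level $G\le c/(a^2\sqrt N)$.
\end{theo}

The second rule makes no exchange. It charges each coordinate for its distance from the threshold, as reduced-cost fixing does in integer programming \cite{crowder}.

\begin{theo}
\label{th:l1}
Let $Q=\{q\mid |s_q(\hat z)|>3/4\}$. The $L_1$ ball with center $R(\hat z)$ and radius $4\Gamma+\sqrt{2|Q|\Gamma}$ contains every point $z$ on the side of $\hat z'$ with $E(z)\le E(\hat z')$.

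In the problem of \S\ref{sec:model}, there is a constant $c>0$ such that these balls discard every noise coordinate for every pair at level $G\le c/a$.
\end{theo}

\subsection{Optimality of the two rules}

We use the \emph{planted clique conjecture} in the following standard form (see \cite{brennan}). Let $K\le m^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider a uniformly random graph on $m$ vertices, and the same graph with a clique added on $K$ random vertices. The conjecture says that the acceptance probabilities of any randomized polynomial-time test on these two inputs differ by $o(1)$.

In the next theorem, $M$ and $\alpha^\circ$ are rational and computable in time polynomial in $N$.

\begin{theo}
\label{th:hard}
Assume the planted clique conjecture, and fix $\epsilon>0$. Consider a randomized polynomial-time algorithm for the problem of \S\ref{sec:model}. Suppose that, for every choice of the signs in $X$, it outputs only coordinates that are discarded by some alternation with
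\[
\Theta_0\ \supseteq\ \cL(3/a)\ \cap\ \cB\big(N^{\epsilon}/(a^2\sqrt N)\big).
\]
Then the expected number of coordinates that it outputs is $o(N)$.
\end{theo}

The algorithm need not represent the regions or follow the rounds. Only its conclusions are restricted. By \S\ref{sec:regions}, the theorem applies to gap spheres at level $G\ge10N^\epsilon/(a^2\sqrt N)$, so the exponent in Theorem~\ref{th:count} is optimal. It also applies to level sets at $G\ge3/a$. Thus, under the conjecture, no efficient exchange improves Theorem~\ref{th:l1} by more than a constant factor, although a single ideal round improves it by a factor of order $(a\log N)^{-1/2}$.

\section{Conclusions}
\label{sec:concl}

We measured the synergy between feature and sample screening against all procedures that use one KKT condition at a time. On a signal-plus-noise problem, the alternation of \cite{shibagaki} can be improved by a factor of order $N/\log N$ in the duality gap, and by no more. Under the planted clique conjecture, the corresponding factor for polynomial time is $\sqrt N$, up to $N^\epsilon$. On this problem, a better initial region is worth more than any efficient exchange between the spheres. We have not studied highly nonuniform data, on which the existing alternation may already gain more than a constant.

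\appendix
\section{Proofs}
\label{app}

\subsection{Proofs of Lemma~\ref{lem:orbit} and Theorem~\ref{th:sphere}}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
We use induction on $t$. If $r\ge t+1$, then $z_{r-1},z_r,z_{r+1}\in\Theta_t$. Hence $z_r$ belongs to the right-hand side of \eqref{eq:alt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sphere}]
A noise coordinate has $a\sqrt N\le\|X_q\|_2\le2a\sqrt N$. On $\cB(16G)$ its score has absolute value at most $1/2+2a\sqrt{32NG}$. This proves the first claim.

In the second case the spheres have radius at least $2\sqrt G$. The score of a noise coordinate therefore ranges over an interval of length at least $4$, and the coordinate cannot be fixed at $0$. By safety, no sample can be fixed at $\pm1$ and no signal coordinate can be fixed at $0$. Hence the spheres never change.
\end{proof}

\subsection{Bounds on the error and on random submatrices}

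\begin{lemm}
\label{lem:error}
In the problem of \S\ref{sec:model}, every feasible point satisfies
\begin{align}
E(z)&\ge\tfrac12\|\Delta z\|_2^2+\tfrac12\|z_\cN\|_1,\label{eq:lower}\\
E(z)&\le2\|\Delta z\|_1+\tfrac12\|\Delta z\|_2^2
+\tfrac12\sum_{q\ \mathrm{signal}}(s_q(z)-s_q^*)^2
+\tfrac12\sum_{q\ \mathrm{noise}}\sS(s_q(z))^2,\label{eq:upper}
\end{align}
where the sums run over the other side.
\end{lemm}

\begin{proof}
Let $\phi(u)=|u|+u^2/2$, and let $z^*$ be the optimum on the side of $z$. Put $H=L$ if $z$ is primal and $H=\sS^2/2$ if $z$ is dual. By \eqref{eq:kkt},
\[
E(z)=\sum_{p}\big[\phi(z_p)-\phi(z_p^*)-s_p^*\Delta z_p\big]
+\sum_q\big[H(s_q(z))-H(s_q^*)-H'(s_q^*)(s_q(z)-s_q^*)\big],
\]
where $p$ runs over the side of $z$. Indeed, the subtracted terms that involve $X$ cancel.

Since $s_p^*\in\partial\phi(z_p^*)$, the term for $p$ exceeds $\frac12(\Delta z_p)^2$ by an amount in $[0,2|\Delta z_p|]$. For a noise coordinate this amount is at least $\frac12|z_p|$. The function $H$ is convex with a $1$-Lipschitz derivative, so the term for $q$ lies in $[0,\frac12(s_q(z)-s_q^*)^2]$. For a noise coordinate it equals $H(s_q(z))\le\frac12\sS(s_q(z))^2$.
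\end{proof}

We also use the standard net bound. A matrix $A$ with at most $h$ rows and $h$ columns, whose entries are independent and uniform on $\{\pm a\}$, satisfies
\begin{equation}
\label{eq:net}
\Pr(\|A\|>au)\le2\cdot9^{2h}e^{-u^2/8}.
\end{equation}
This is Hoeffding's inequality applied on $1/4$-nets of the two unit spheres.

\subsection{Proof of Theorem~\ref{th:main} (i) and (ii)}

By \eqref{eq:net} and a union bound, there is a constant $C_0\ge1$ with the following property. With high probability, for every $h\ge1$, every submatrix of $\Xi$ with at most $h$ rows and $h$ columns has norm at most $C_0a\sqrt{h\log N}$. In both (i) and (ii) we have $G\le cG_\infty$. Choose $c\le1/(8C_0^2)$ so small that
\[
C_0a\sqrt{2G\log N}\le\tfrac18,\qquad a\sqrt{2kG}\le\tfrac18.
\]

Let $z\in\cB(G)$ and $z'=R(z)$. Let $A$ be $\Xi$ if $z$ is primal and $\Xi^\top$ if $z$ is dual. The signal part of $\Delta z$ changes a noise score by at most $a\sqrt{2kG}$. Hence every noise coordinate satisfies
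\begin{equation}
\label{eq:score}
|s_q(z)|\le\tfrac58+|(Az_\cN)_q|.
\end{equation}

Put $v=\|z_\cN\|_1$, $v'=\|z'_\cN\|_1$ and $F=\supp z'_\cN$, and suppose that $h=|F|\ge1$. For $q\in F$ we have $|s_q(z)|\ge1+|z'_q|$, and therefore $|(Az_\cN)_q|\ge\frac38+|z'_q|$. As in \cite{candes}, split $z_\cN$ into blocks of $h$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\sqrt{2G}+v/\sqrt h$. Summing over $F$ gives
\[
\tfrac38h+v'\le\sqrt h\,\|(Az_\cN)_F\|_2\le C_0ah\sqrt{\log N}\,\big(\sqrt{2G}+v/\sqrt h\big).
\]
Consequently
\begin{equation}
\label{eq:step}
\tfrac14h+v'\le C_0av\sqrt{h\log N},
\end{equation}
and this also holds when $h=0$.

For (i), let $\bar h=|\supp z_\cN|$. Substituting $v\le\sqrt{2G\bar h}$ in \eqref{eq:step} gives $h\le\bar h/4$. In the ideal alternation, every point of $\Theta_{t+1}$ is the response to a point of $\Theta_t\subseteq\cB(G)$. Hence all points of $\Theta_{\lceil\log N\rceil}$ have zero noise part, and \eqref{eq:score} discards every noise coordinate.

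For (ii), the right-hand side of \eqref{eq:step} is at most $h/4+C_0^2a^2v^2\log N$. So $v'\le C_0^2a^2v^2\log N$. Let $x_r$ be the supremum of $C_0^2a^2\|z_\cN\|_1\log N$ over $\Theta_r$. We have shown that $x_{r+1}\le x_r^2$. By \eqref{eq:lower},
\[
x_0\le2C_0^2G/G_\infty\le\tfrac14(a\log N)^{2^{-t}}.
\]
Thus $x_t\le\frac14a\log N$, and so $a\|z_\cN\|_1\le\frac14$ on $\Theta_t$. By \eqref{eq:score}, every noise score on $\Theta_t$ has absolute value at most $7/8$. \qed

\subsection{Proof of Theorem~\ref{th:main} (iii)}

Signal coordinates are active, so they are never discarded. Fix a noise sample $i_0$ and a noise feature $j_0$. We construct, with probability $1-N^{-\omega(1)}$, a periodic orbit with errors $O(G_\infty)$ on which each of them receives a score outside $[-1,1]$. Lemma~\ref{lem:orbit} and a union bound then give the claim.

\paragraph{The size of the cycle.}
Let $Z$ be a sum of $\ell$ independent uniform elements of $\{\pm a\}$, and suppose that $\sigma^2=a^2\ell=\Theta(1/\log N)$. The tail of a standardized symmetric binomial variable is asymptotic to the Gaussian tail for deviations $o(\ell^{1/6})$ \cite[Ch.~VII]{feller}. This covers $\Pr(|Z|>u)$ uniformly for $0\le u\le3$. For $u>3$, Hoeffding's bound $2e^{-u^2/(2\sigma^2)}$ makes the contribution negligible. Integrating the tails, we obtain
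\begin{equation}
\label{eq:moment}
\mathbb{E}\,[|Z|-\theta]_+^p=(1+o(1))\sqrt{2/\pi}\;p!\;\sigma^{2p+1}e^{-1/(2\sigma^2)}
\qquad(p=1,2,\ \ |\theta-1|\le ka).
\end{equation}
Here $\theta$ affects the exponent only by $O(a\log N)=o(1)$.

Choose the integer $\ell$ so that
\[
\sqrt{2/\pi}\;a^2N\sigma e^{-1/(2\sigma^2)}=20+o(1).
\]
The real solution has $\sigma^2\sim1/(2(1-2\nu)\log N)$, and rounding $\ell$ changes the left-hand side by a factor $1+O(a^2\log^2N)$. So this choice is possible, and $\ell=\Theta(G_\infty)$. Multiplied by $N$, the two moments in \eqref{eq:moment} are asymptotic to $20\ell$ and $40\sigma^2\ell$.

\paragraph{The noise coordinates.}
Fix a set $I$ of $\ell$ noise samples that contains $i_0$. Choose $b\in\{0,\pm1\}^N$ with support $I$, depending only on column $j_0$ of $\Xi$, such that $(\Xi^\top b)_{j_0}\in[2,3]$. This is possible because $a\to0$ and $a\ell\to\infty$. Put
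\[
Z_j=(\Xi^\top b)_j,\qquad w_j^\pm=\sS(s_j^*\pm Z_j).
\]
For $j\ne j_0$, the $Z_j$ are independent copies of $Z$, and
\[
[|Z_j|-1-ka]_+\le|w_j^\pm|\le[|Z_j|-1+ka]_+.
\]
Truncating the $|Z_j|$ at $\log N$ changes probabilities and expectations by $N^{-\omega(1)}$. Since $\sigma^2\ell=N^{\Omega(1)}$, Chernoff's bound gives, with probability $1-N^{-\omega(1)}$,
\begin{equation}
\label{eq:norms}
10\ell\le\|w^\pm\|_1\le40\ell,\qquad \|w^\pm\|_2^2\le80\sigma^2\ell.
\end{equation}

Condition on $U$, on column $j_0$ and on all $Z_j$. This determines $w^\pm$. For each $i$, the entries $\Xi_{ij}$ with $j\ne j_0$ remain independent, and by exchangeability their means are $b_iZ_j/\ell$. Whenever $w_j^\pm\ne0$, it has the sign of $\pm Z_j$, and $\frac12\le|Z_j|\le2+|w_j^\pm|$. The conditional mean of $(\Xi w^\pm)_i$ is therefore $\pm b_i\mu^\pm+O(a)$, where by \eqref{eq:norms}
\[
\mu^\pm=\frac1\ell\sum_{j\ne j_0}|Z_j||w_j^\pm|\in[4,81].
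\]
Moreover, $a^2\|w^\pm\|_2^2\le80\sigma^4=O(1/\log^2N)$. By Hoeffding's inequality, a deviation of $1/8$ from the mean has probability $e^{-\Omega(\log^2N)}$. Hence, with probability $1-N^{-\omega(1)}$,
\begin{equation}
\label{eq:feedback}
\pm b_i(\Xi w^\pm)_i\in[3,82]\quad(i\in I),\qquad |(\Xi w^\pm)_i|\le\tfrac14\quad(i\notin I).
\end{equation}

\paragraph{The signal coordinates.}
For $v^+,v^-\in\RR^k$ of Euclidean norm at most $1/2$, define
\[
u^\pm=M^{-\top}(v^\pm\mp V^\top b),\qquad \alpha^\pm=(\alpha^\circ+u^\pm,\ \pm b),\qquad \tilde w^\pm=R(\alpha^\pm)_\cN.
\]
Since $\|V^\top b\|_2=O(a\ell)=O(1/a)$, we have $\|u^\pm\|_2=O(1/(aN))=o(1)$. Each entry of $\tilde w^\pm-w^\pm$ is then $O(1/N)$, and so $\|\tilde w^\pm-w^\pm\|_1=O(1)$. The continuous map
\[
v^\pm\ \longmapsto\ -M^{-1}(u^\mp+U\tilde w^\pm)
\]
has values of norm $O(1/(aN))\le1/2$. By Brouwer's theorem it has a fixed point, which we now use.

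At $\alpha^\pm$ the signal scores are $M^\top\alpha^\circ+v^\pm$. Since $|w_j^\circ|\ge1$, it follows that $R(\alpha^\pm)=(w^\circ+v^\pm,\tilde w^\pm)$. At this primal point the signal scores are
\[
\alpha^\circ+\sign\alpha^\circ-Mv^\pm-U\tilde w^\pm=\alpha^\circ+\sign\alpha^\circ+u^\mp,
\]
and the noise scores are $-(\Xi w^\pm)_i+O(a)$. By \eqref{eq:feedback} and $1/4\le|\alpha_i^\circ|\le3/4$, the response is exactly $\alpha^\mp$.

Thus $\alpha^+,R(\alpha^+),\alpha^-,R(\alpha^-)$ is a periodic orbit. Its errors are $O(\ell)$ by \eqref{eq:upper}, \eqref{eq:norms} and \eqref{eq:feedback}. Finally, $s_{j_0}(\alpha^+)\ge2-o(1)$ and $|s_{i_0}(R(\alpha^+))|\ge3-o(1)$. \qed

\subsection{Proof of Theorem~\ref{th:main} (iv)}

We build an orbit backwards. Each step needs a sparse vector that produces prescribed scores. The next lemma supplies it. It is a variant of known inclusions for random polytopes \cite{litvak}, and the proof follows the half-space argument of \cite{guedon}. Put $m=\lfloor N/\log N\rfloor$.

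\begin{lemm}
\label{lem:steer}
There is a constant $C_1\ge1$ with the following property. Let $\log N\le h\le a^{-2}$ and $\ell=C_1a^{-1}\sqrt{h/\log N}$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{\pm a\}^F$, where $|F|\le h$. With probability $1-N^{-\omega(1)}$, every $\tau\in[-3,3]^F$ equals $\sum_iu_i\xi_i$ for some $u\in[0,1]^m$ with $\|u\|_1\le\ell$ and $|\supp u|\le\ell+h+1$.
\end{lemm}

\begin{proof}
We use two published results. The first is due to Montgomery-Smith \cite{montgomery}. There is a universal $C_2\ge1$ such that, for independent uniform signs $\epsilon_j$, every $v\ne0$ and every $\lambda>0$,
\[
\Pr\Big(\sum_j\epsilon_jv_j\ge K(v,\lambda)/C_2\Big)\ge e^{-C_2\lambda^2}/C_2,
\qquad K(v,\lambda)=\inf_{v'+v''=v}\big(\|v'\|_1+\lambda\|v''\|_2\big).
\]
The second is the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{boucheron}. For half-spaces in dimension at most $h$, it gives the following. Except with probability $4(2m+1)^{h+1}e^{-mp/16}$, every half-space of probability at least $p$ contains at least $mp/2$ of $m$ independent sample points.

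Take $\delta=(1-2\nu)/4$, $\lambda=\sqrt{\delta\log N/C_2}$ and $p=N^{-\delta}/C_2$. Since $\lambda\le\sqrt h$, we have $K(v,\lambda)\ge\lambda\|v\|_1/\sqrt h$. Both $h$ and $\ell$ are $O(N^{1-4\delta})$, whereas $mp=\Theta(N^{1-\delta}/\log N)$. Hence, with probability $1-N^{-\omega(1)}$, for every $v\ne0$ at least $\lceil\ell\rceil$ indices satisfy
\[
\xi_i^\top v\ge\frac{a\lambda\|v\|_1}{C_2\sqrt h}.
\]
The support function of the polytope $\{\sum_iu_i\xi_i\mid u\in[0,1]^m,\ \|u\|_1\le\ell\}$ is then at least $C_1\sqrt\delta\,C_2^{-3/2}\|v\|_1$. For large $C_1$ this is at least $3\|v\|_1$, so the polytope contains $[-3,3]^F$.

Given $\tau$, take a vertex of the polytope of admissible $u$ that represent it. A vertex has at most $|F|+1$ entries in $(0,1)$ and at most $\ell$ entries equal to $1$.
\end{proof}

Let $\eta=1/(2048C_1^2)$. If $G_t>\eta G_\infty$, then (iv) follows from (iii) after enlarging $C$. So assume $G_t\le\eta G_\infty$, which forces $2^t\le\log N$. Define
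\[
H=16C_1^2G_\infty,\qquad h_0=\log N,\qquad h_r=\sqrt{Hh_{r-1}}.
\]
Then $h_1=4C_1/a$, the sequence increases, and
\[
h_{t+1}=H\Big(\frac{a\log N}{4C_1}\Big)^{2^{-t}}\le16C_1^2G_t\le\eta H.
\]
For $1\le r\le t+1$ it follows that
\begin{equation}
\label{eq:sizes}
h_{r-1}=h_r^2/H\le h_r/4,\qquad a^2h_r\le1/(128\log N).
\end{equation}

Fix a noise coordinate $q$. Fix disjoint sets $Q_0,\dots,Q_{t+1}$ of $m$ noise coordinates each, on alternating sides, with $q\in Q_0$. We construct vectors $u^r$ supported in $Q_r$, with entries in $[-1,1]$ and $|\supp u^r|+k\le h_r$. Let $z^r$ be the point with displacement $u^r$.

First reveal the entries of $X$ between $Q_0$ and the signal coordinates. With probability $1-N^{-\omega(1)}$, some $q'\in Q_0\setminus\{q\}$ has the same $k$ entries as $q$. Let $u^0$ be $1$ at $q$, $-1$ at $q'$ and $0$ elsewhere. It leaves the signal scores unchanged and changes each noise score by at most $2a$. Therefore $R(z^0)$ is the optimum on the other side.

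Given $u^{r-1}$, let $F$ consist of its support and of the $k$ signal coordinates on its side. Reveal the entries between $Q_r$ and $F$. No entry in a row or column of $Q_r$ has been revealed before. Apply Lemma~\ref{lem:steer} with $h=h_{r-1}$, for which $\ell=h_r/4$. It gives $u^r$ such that
\[
s_p(z^r)=u_p^{r-1}+\sign u_p^{r-1}\quad(p\in\supp u^{r-1}),\qquad s_p(z^r)=s_p^*\quad(p\text{ signal}),
\]
because the required changes of score are at most $5/2$ in absolute value. These changes depend only on revealed entries. By \eqref{eq:sizes}, $|\supp u^r|+k\le h_r/2+1+k\le h_r$.

Now let $p\notin F$ be a noise coordinate on the side of $F$. Its entries against $Q_r$ are still unrevealed. By Hoeffding's inequality and \eqref{eq:sizes},
\[
\Pr\big(|s_p(z^r)-s_p^*|>\tfrac14\big)\le2\exp\Big(-\frac1{32a^2h_r}\Big)\le2N^{-4}.
\]
We do not condition on these events, but take a union bound over $p$, $r$, $q$ and $t$ at the end. With high probability none of them occurs, and then $R(z^r)=z^{r-1}$ for $1\le r\le t+1$.

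Thus $z^{t+1},z^t,\dots,z^0$, continued by the optimum, is an orbit. By \eqref{eq:upper}, $E(z^0)\le5$, and for $r\ge1$
\[
E(z^r)\le\tfrac52\|u^r\|_1+\tfrac12h_{r-1}\le h_r\le16C_1^2G_t.
\]
So the orbit lies in $\cL(G)$ when $C\ge16C_1^2$. By Lemma~\ref{lem:orbit}, $z^1$ belongs to $\Theta_0,\dots,\Theta_t$. Since $s_q(z^1)=2$, the coordinate $q$ is not discarded by round $t$. \qed

\subsection{Proofs of Theorems~\ref{th:count} and \ref{th:l1}}

In the problem of \S\ref{sec:model}, both theorems concern pairs at level $G\le c/a$. By \eqref{eq:lower}, each member of such a pair has $\|\hat z_\cN\|_1\le4G$ and $\|\Delta\hat z\|_2\le2\sqrt G$. For small $c$, every noise coordinate therefore satisfies
\begin{equation}
\label{eq:center}
|s_q(\hat z)|\le\tfrac12+a\big(4G+2\sqrt{kG}\big)\le\tfrac34.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Let $z$ lie in the sphere around $\hat z$, and suppose that $z'=R(z)$ lies in the sphere around $\hat z'$. If $q\in Q$ and $z'_q\ne0$, then $|s_q(z)-s_q(\hat z)|>1/4$. The squares of these differences sum to at most $2\Gamma\|X_Q\|^2$. Hence $J=Q^c\cup\supp z'$ has at most $h$ elements. Treating $J$ and its complement separately gives
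\[
\|z'-\hat z'\|_1\le\sqrt{2h\Gamma}+\|\hat z'_Q\|_1=:\rho.
\]
This proves \eqref{eq:alt} for $t=0$.

In the problem of \S\ref{sec:model}, a signal coordinate has $\|X_q\|_\infty\ge N/\sqrt k>1$. Together with \eqref{eq:center}, this shows that $Q$ is exactly the set of noise coordinates on its side. By \eqref{eq:net}, $\|X_Q\|=O(a\sqrt N)$ with high probability. Thus
\[
a\rho=O\big(a^2\sqrt N\,G+a\sqrt G+aG\big)\le\tfrac14
\]
for small $c$. By \eqref{eq:center}, applied to $\hat z'$, the test succeeds for every noise coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:l1}]
The duality gap of $\hat z$ and $z$ is $E(\hat z)+E(z)\le\Gamma$. It is a sum of nonnegative Fenchel--Young terms, one for each coordinate. For $q$ on the side of $z$, the term is $\chi_q(z_q)-\min\chi_q$, where
\[
\chi_q(u)=|u|+\tfrac12u^2-s_q(\hat z)u,
\]
restricted to $[-1,1]$ if $q$ is a sample. The minimizer is $R(\hat z)_q$, so the term is at least $\frac12(z_q-R(\hat z)_q)^2$. For $q\notin Q$ the minimizer is $0$, and the term is at least $\frac14|z_q|$. Hence
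\[
\|z-R(\hat z)\|_1\le4\Gamma+\sqrt{2|Q|\Gamma}=:\rho.
\]

In the problem of \S\ref{sec:model}, \eqref{eq:center} gives $|Q|\le k$, and so $\rho\le16G+\sqrt{8kG}$. The ball contains the optimum. Every noise score on it therefore has absolute value at most $\frac12+2a\rho$, which is at most $1$ for small $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

Decreasing $\epsilon$ only strengthens the theorem, so we assume that $\epsilon<1-2\nu$ and that $\epsilon$ is rational. Put $m=\lfloor N/2^{k+2}\rfloor$ and $K=\lceil N^{(1-\epsilon)/2}\rceil$. Then $aK\to\infty$. We turn the algorithm into a test for a planted $K$-clique in a graph on $2m$ vertices. Treating each residue of $N$ modulo $2^{k+2}$ separately, we may regard $N$ as a function of $m$.

\paragraph{The test.}
Choose $q$ uniformly among the $2N$ noise coordinates. Draw $U$, $V$ and the row or column of $\Xi$ that belongs to $q$. Call the $k$ entries between a noise coordinate and the signal coordinates its \emph{pattern}. On the side of $q$, select the first $m$ other noise coordinates with the same pattern as $q$. On the other side, select the first $m$ noise coordinates whose pattern is $(a,\dots,a)$ and whose entry against $q$ is $a$.

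With high probability both selections are possible. In that case, identify them with the two halves of the vertex set. Fill the corresponding $m\times m$ block of $\Xi$ with $a$ for edges and $-a$ for non-edges. In either case, fill all remaining entries with fresh random signs and define $y$ as in \S\ref{sec:model}. Run the algorithm, and accept if it outputs $q$.

If the graph is uniformly random, then $X$ has the distribution of \S\ref{sec:model} and is independent of $q$. The acceptance probability is then the expected size of the output divided by $2N$. It remains to show that the acceptance probability is $o(1)$ when a clique is planted.

\paragraph{A cycle on the clique.}
Let $I$ and $J$ be the samples and the features that correspond to clique vertices, with $q$ added on its side. All entries of $\Xi$ on $I\times J$ equal $a$. The members of $I$ share a pattern $ap$ and those of $J$ share a pattern $ap'$, where $p,p'\in\{\pm1\}^k$. With high probability, $|I|$ and $|J|$ are $(\frac12+o(1))K$. By Hoeffding's inequality, also with high probability,
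\begin{equation}
\label{eq:outside}
\Big|\sum_{i\in I}\Xi_{ij}\Big|=O\big(a\sqrt{K\log N}\big)\quad(j\notin J),\qquad
\Big|\sum_{j\in J}\Xi_{ij}\Big|=O\big(a\sqrt{K\log N}\big)\quad(i\notin I).
\end{equation}
Indeed, given $I$ and $J$, the terms of each sum are independent and uniform, except for at most one term that belongs to $q$.

We look for an orbit of the form
\[
\alpha^\pm=\Big(\alpha^\circ+u^\pm,\ \frac{\xi^\pm}{a|I|}\mathbf 1_I\Big),\qquad
w^\pm=\Big(w^\circ+v^\pm,\ \frac{\zeta^\pm}{a|J|}\mathbf 1_J\Big).
\]
Consider the linear system
\begin{align*}
u^\pm&=M^{-\top}(v^\pm-\xi^\pm p), &
\xi^\pm&=\pm1-a\,p'^\top(\alpha^\circ+u^\pm)+\frac{\zeta^\pm}{a|J|},\\
v^\pm&=-M^{-1}(u^\mp+\zeta^\pm p'), &
\zeta^\pm&=\pm1-a\,p^\top v^\pm-\frac{\xi^\mp}{a|I|}.
\end{align*}
It has $4k+4$ unknowns, and their coefficients on the right-hand sides are $o(1)$. Hence it has a unique solution. In this solution $\xi^\pm$ and $\zeta^\pm$ are $\pm1+o(1)$, and $u^\pm$ and $v^\pm$ are $O(1/N)$.

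The first line of the system says that, at $\alpha^\pm$, the signal scores are $M^\top\alpha^\circ+v^\pm$ and the scores on $J$ are $\pm1+\zeta^\pm/(a|J|)$. The second line says that, at $w^\pm$, the signal scores are $\alpha^\circ+\sign\alpha^\circ+u^\mp$ and the scores on $I$ are $\mp1+\xi^\mp/(a|I|)$. All other scores are $o(1)$ by \eqref{eq:outside}. Therefore
\[
R(\alpha^\pm)=w^\pm,\qquad R(w^\pm)=\alpha^\mp.
\]
This is a periodic orbit, and on it the scores on $I\cup J$ lie outside $[-1,1]$.

Each of the four points has
\[
\|\Delta z\|_1=\frac{1+o(1)}a,\qquad \|\Delta z\|_2^2=O\Big(\frac1{a^2K}\Big).
\]
The second quantity is both $o(1/a)$ and $o(N^\epsilon/(a^2\sqrt N))$. The two sums in \eqref{eq:upper} add up to $\|\Delta R(z)\|_2^2=o(1/a)$, so $E(z)\le3/a$. Hence the orbit lies in $\Theta_0$. By Lemma~\ref{lem:orbit}, no admissible alternation discards $q$, and the test rejects.

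The acceptance probability is thus $o(1)$ on planted graphs. By the conjecture it is $o(1)$ on uniformly random graphs as well, which proves the theorem. \qed

\end{document}
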